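# Lower bounds on the size of convex formulations of the influence coverage optimization problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Influence Coverage Optimization Problem (ICOP) places Geo-fences in the plane and buys incentives in a social network so that influence spreads quickly. For $n$ customers, its discrete formulation lists on the order of $n^2$ intersection points. We show that, in the worst case, no polynomially smaller convex relaxation retains the strength of this list. The bounds are unconditional and cover linear, second-order cone and semidefinite relaxations with arbitrary auxiliary variables. Fix $\varepsilon\in(0,1)$ and let $n$ be large. For one fence, consider relaxations built from the geometry alone. Under segment coverage, size $n^{2-\varepsilon}$ forces an integrality gap of $n^{\Omega(\varepsilon^3)}$, whereas size $O(n^2)$ gives gap one. Under static coverage, gap one also requires size above $n^{2-\varepsilon}$, although linear size gives gap nine. For a fixed number $k$ of fences under segment coverage, consider relaxations built from all data except the incentive costs. Size $n^{2k-\varepsilon}$ then forces a polynomial gap on sparse networks, where size $O(n^{2k+2})$ gives gap two.

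**KEYWORDS** Influence maximization; maximum coverage; critical intersection points; extended formulations; integrality gap

## 1. Introduction

Location-based advertising combines two decisions. A firm chooses where to place Geo-fences, which are disks that reach the customers who pass through them. It also chooses how much to spend on encouraging those customers to influence their contacts. Akhgar and Borrero (2024) model both decisions in the Influence Coverage Optimization Problem (ICOP).

They describe the geometry in two ways. The first keeps the fence centers as continuous variables and uses conic "big-M" constraints, strengthened by two families of valid inequalities. The second, called the D-ICOP, follows Church (1984) and lists the points where boundaries of coverage regions meet. For a single fence, this list captures the convex hull of the coverage patterns. However, its length is quadratic in the number of customers, which the authors identify as its main practical drawback.

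One may therefore hope for a formulation with the size of the first and the strength of the second. A fence has only two degrees of freedom, and auxiliary variables often compress low-dimensional sets dramatically. This article shows that no such formulation exists in general. Our contributions are as follows, for fixed $\varepsilon\in(0,1)$ and all large $n$:

1. For one fence, there are $n$ segments for which every relaxation of size at most $n^{2-\varepsilon}$, built from the geometry alone, has gap $n^{\Omega(\varepsilon^3)}$ (Theorem 1). The exponent two of the D-ICOP is thus optimal even if we accept any subpolynomial gap.
2. There are $n$ points for which every such relaxation with gap one has size above $n^{2-\varepsilon}$ (Theorem 2). This setting is the classical planar maximal covering problem with a single disk.
3. For each fixed $k$, there is a sparse segment instance with $k$ fences on which every relaxation of size at most $n^{2k-\varepsilon}$, built without the incentive costs, has a polynomial gap (Theorem 3). Enumerating all joint placements is thus optimal up to an additive two in the exponent.

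Section 2 reviews related work, and Section 3 defines the relaxations and gives upper bounds. Section 4 develops the construction, which Sections 5 and 6 apply to one and to several fences. Section 7 concludes. Appendix I lists the notation and Appendix II contains the proofs.

## 2. Literature review

### 2.1. Planar coverage formulations

Church (1984) reduced planar maximal covering to a finite set of circle intersections, and Murray and Tong (2007) extended the reduction to other demand shapes. Blanco and Gázquez (2020) instead project the continuous variables out of a nonlinear model. Akhgar and Borrero (2024) combined planar coverage with the Markovian influence model of Borrero *et al.* (2021) and proved the resulting problem *NP*-hard. That result needs a growing number of fences, so it does not limit formulations for fixed $k$. We know of no earlier superlinear lower bound on formulation size for a single disk.

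### 2.2. Conditional bounds on running time

Gajentaan and Overmars (1995) and Aronov and Har-Peled (2008) showed that finding a deepest point among half-planes or disks is 3SUM-hard. Alman and Vassilevska Williams (2026) have since refuted the 3SUM hypothesis, and Fischer (2026) restored several geometric bounds under a different hypothesis. Our bounds concern formulation size and need no hypothesis. From this literature we borrow the idea of simulating a line by two opposite large disks.

### 2.3. Lower bounds on extended formulations

Yannakakis (1991) related formulation size to matrix factorizations. Gouveia *et al.* (2013) extended the relation to cones, and Braun *et al.* (2015) to approximations. Lee *et al.* (2015) derived semidefinite lower bounds from sum-of-squares degree. Kothari and Lin (2026) and Pelleriti and Pokutta (2026a) recently obtained much stronger, exponential bounds. These general theorems lose a constant factor in the exponent, which we cannot afford because our answer lies between $n$ and $n^2$. Nearly sharp polynomial bounds for linear formulations are known for certain low-dimensional polytopes (Kwan *et al.*, 2022) and for spanning trees (Pelleriti and Pokutta, 2026b).

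The closest work in method is Lee *et al.* (2015). Our Lemma 3 follows their plan of rescaling, degree reduction and restriction, and we prove the version that we need in full. Our Lemma 1 is the argument of Grigoriev (2001) and Schoenebeck (2008) over a large alphabet, as in Tulsiani (2009). The new ingredient is geometric: we embed such a system of equations in a planar arrangement while losing almost none of its $n^2$ locations.

## 3. Problem formulation

### 3.1. Definition of the ICOP

Consider a directed network $(N,A)$ with $n$ nodes and $m$ arcs. Each node has a trajectory, which is a point in the *static* mode and a segment in the *segment* mode. There are $k$ fences of radius $q$, with centers $\alpha=(\alpha_1,\dots,\alpha_k)$ in the plane. A fence covers a node if its center is within distance $q$ of the trajectory.

Let $n_v(\alpha)$ be the number of fences covering node $v$. Given nonnegative rates $\delta,d,g$ and incentives $\eta\in\mathbb R^A_+$, the objective is

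$$
\lambda(\alpha,\eta)=\min_{\emptyset\ne S\subseteq N}\Big\{\sum_{v\in S}\delta_vn_v(\alpha)+\sum_{(w,v)\in A:\ w\notin S,\ v\in S}(d_{wv}\eta_{wv}+g_{wv})\Big\}.\tag{1}
$$

Here $S$ is the set of inactive nodes. For positive costs $c$, the ICOP asks for

$$\lambda^*(c)=\max\{\lambda(\alpha,\eta):\eta\ge0,\ c^\top\eta\le1\}.$$

Restricting the centers to a rectangle that contains the trajectories does not change this value. The piece-wise mode of Akhgar and Borrero (2024) contains the segment mode, so it inherits our lower bounds for segments.

### 3.2. Relaxations, size and gap

A set $K$ has a *formulation of size $r$* if

$$K=\{w:\ \mathcal A(w,w')\succeq0\ \text{ and }\ \mathcal E(w,w')=0\ \text{ for some }w'\},$$

where $\mathcal A$ and $\mathcal E$ are affine and $\mathcal A$ takes values in the symmetric matrices of order $r$. The *size* of $K$ is the least such $r$. Equations and auxiliary variables are free. A linear inequality adds one to the size, and a second-order cone adds at most its dimension.

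We study two kinds of relaxations.

- **Coverage relaxations ($k=1$).** Fix the trajectories and the radius, and let $y(\alpha)\in\{0,1\}^N$ indicate the covered nodes. A coverage relaxation is a set $K$ that contains every $y(\alpha)$. Its *gap* is the least $\Gamma$ such that $\sup_{y\in K}\delta^\top y\le\Gamma\max_\alpha\delta^\top y(\alpha)$ for all $\delta\in\{0,1\}^N$.
- **Incentive relaxations.** Fix all data except $c$. An incentive relaxation is a set $K$ that contains every $(\eta,\lambda)$ with $\eta\ge0$ and $0\le\lambda\le\lambda(\alpha,\eta)$ for some $\alpha$. It gives the bound $\lambda_K(c)=\sup\{\lambda:(\eta,\lambda)\in K,\ c^\top\eta\le1\}$. Its *gap* is the least $\Gamma$ such that $\lambda_K(c)\le\Gamma\lambda^*(c)$ for all positive $c$.

The first gap is a gap for the ICOP itself. If the network is a directed cycle with $d=0$ and $g=n$, then (1) equals $\delta^\top y(\alpha)$.

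Some data must be withheld from the relaxation, since otherwise one inequality could state the optimal value. The formulations of Akhgar and Borrero (2024) meet our requirements. Their geometric constraints do not involve $\delta$, and $c$ appears only in the budget constraint.

### 3.3. Upper bounds

The following simple constructions are the benchmarks for our lower bounds. Part (i) with $\Gamma=1$ is essentially the D-ICOP for one fence.

**Proposition 1.** *In the static and segment modes:*

*(i) For every integer $1\le\Gamma\le n$, there is a linear coverage relaxation of size $O(n^2/\Gamma)$ and gap at most $\Gamma$.*

*(ii) In the static mode, there is a linear coverage relaxation of size $O(n)$ and gap at most nine.*

*(iii) For fixed $k$, there is a linear incentive relaxation of size $O(n^{2k+1}(n+m))$ and gap at most two.*

## 4. The construction

The idea is to let the position of the fences determine the values of many variables. A few directions of lines will suffice to test equations in these variables, yet a small relaxation will be unable to tell that most equations must fail.

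Fix $k\ge1$ and $\varepsilon\in(0,1)$, and set

$$
\ell=\lceil29k^2/\varepsilon\rceil,\quad t=2k\ell+1,\quad T=2^\kappa,\quad Q=T^{15t^2},\quad X=Q^\ell,\quad H=Q^7.
$$

Throughout, the integer $\kappa$ is sufficiently large in terms of $k$ and $\varepsilon$. Expectations are taken under uniform distributions.

### 4.1. A system of equations

Let $G=\mathbb F_2^\kappa$, so $|G|=T$. A function of several $G$-valued variables has *degree* at most $j$ if it is a sum of functions that each depend on at most $j$ of them. The next lemma gives a system that is far from satisfiable but appears satisfiable to low-degree squares.

**Lemma 1.** *There is a system $E$ of $T^2$ equations $\sum_{i\in I_e}z_i=\beta_e$ in $z\in G^T$, with $|I_e|=6$, and a function $D:G^T\to\mathbb R$ with the following properties. Here $\operatorname{sat}(z)$ is the number of equations that $z$ satisfies.*

*(a) $\operatorname{sat}(z)\le2\kappa T$ for all $z$, and each variable occurs in at most $12T$ equations.*

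*(b) $|D|\le T^{7t}$, $\mathbb E[D]=1$ and $\mathbb E[D\operatorname{sat}]=T^2$.*

*(c) $\mathbb E[Dp^2]\ge0$ for every real function $p$ of degree less than $t$.*

### 4.2. Lines and labels

We use the standard incidence grid of Elekes (2002). It consists of the $H^2X$ lines

$$L(\rho,u)=\{(a,b):a+\rho b=u\},\qquad 0\le\rho<H,\quad 0\le u<HX,$$

with integer *direction* $\rho$ and integer *offset* $u$. Every point of the grid $\{0,\dots,X-1\}^2$ lies on exactly one line of each direction.

Choose $0<q<1/(2H)$ so small that any of these lines that are all within distance $q$ of one point are concurrent. This is possible because, for each of the finitely many nonconcurrent subfamilies, the largest distance from a point to its lines has a positive minimum. A grid point is then within distance $q$ only of the lines through it. To obtain segments, we cut the lines to a square that contains the grid and all crossing points.

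Let $\Omega=\{0,\dots,X-1\}^{2k}$ be the set of grid placements $x=(a_f,b_f)_{f\le k}$. By the prime number theorem, we can pick distinct primes $p_1,\dots,p_T$ in $(Q,2Q]$. Give each $x\in\mathbb Z^{2k}$ the *labels*

$$\pi_i(x)=\sum_{f=1}^k\sigma_{if}\,(a_f+\xi_{if}b_f)\bmod p_i,\qquad i=1,\dots,T.$$

These form a variant of a Chinese remainder code (Goldreich *et al.*, 2000).

**Lemma 2.** *The coefficients $\sigma_{if},\xi_{if}$ can be chosen so that any $t$ labels determine $x\in\Omega$.*

For $e\in E$, put $P_e=\prod_{i\in I_e}p_i\le64Q^6$. By the Chinese remainder theorem, there are directions $0\le\rho_{ef}<H$ with

$$\rho_{ef}\equiv\xi_{if}\pmod{p_i}\qquad\text{for all }i\in I_e.\tag{2}$$

Since $H/P_e>T^2$, we may take them distinct as $e$ varies, for each $f$.

This choice is the key to the construction. By (2), the offsets $a_f+\rho_{ef}b_f$ determine all six labels in equation $e$. A label is thus read off from lines, of which there are only about $X$, while $t$ labels identify one of $X^{2k}$ placements.

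### 4.3. From equations to formulation size

A *table* $h$ consists of maps $h_i:\mathbb Z_{p_i}\to G$ for $i=1,\dots,T$. It turns a placement into the assignment

$$z(x,h)=\big(h_1(\pi_1(x)),\dots,h_T(\pi_T(x))\big).$$

Each table will define one vector of rates or costs.

**Lemma 3.** *Let $B,M\ge1$, and let $\psi:G^T\to\mathbb R$. Suppose that $|D|\le B$, $|\psi|\le M$ and $\mathbb E[D\psi]\le-1$. If*

$$\psi(z(x,h))=\operatorname{tr}\big(U(x)V(h)\big)$$

*for all $x\in\Omega$ and all $h$, with positive semidefinite matrices of order $r$, then*

$$144B^2M^2\Delta^t\,r\ge|\Omega|,\qquad\text{where }\Delta=T\lceil4BM\ln(r+1)\rceil.$$

With our parameters, this gives the following criterion.

**Proposition 2.** *Let $|\psi|\le T^2$ and $\mathbb E[D\psi]\le-1$, and let $K$ contain points $w^x$, $x\in\Omega$. Suppose that for every table $h$ some affine function is nonnegative on $K$ and equals $\psi(z(x,h))$ at $w^x$ for all $x$. Then $K$ has size at least $Q^{2k\ell-1}-1$.*

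Each instance below has at most $2Q^{\ell+7k+7}$ nodes. Given a large $n$, we take the largest $T$ for which this number is at most $n$, and reach exactly $n$ nodes by repeating trajectories. Then $n=\Theta(Q^{\ell+7k+7})$, with constants depending on $k$ and $\varepsilon$. Moreover,

$$\frac{2k\ell-1}{\ell+7k+7}=2k-\frac{14k^2+14k+1}{\ell+7k+7}>2k-\varepsilon,\qquad t^2(\ell+7k+7)=O(k^8/\varepsilon^3).$$

Hence there is an absolute constant $\theta>0$ such that, for large $n$,

$$Q^{2k\ell-1}-1>n^{2k-\varepsilon}\qquad\text{and}\qquad\sqrt T\ge n^{\theta\varepsilon^3/k^8}.\tag{3}$$

## 5. Lower bounds for one fence

### 5.1. Segment coverage mode

The trajectories are the segments of Section 4.2. A table selects the lines whose offsets satisfy their equation. A fence at a grid point then covers one selected line for each satisfied equation, and we show that leaving the grid gains little.

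**Theorem 1.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are $n$ segments and a radius for which every coverage relaxation of size at most $n^{2-\varepsilon}$ has gap at least $n^{\theta\varepsilon^3}$.*

Together with Proposition 1(i), this shows that the best worst-case gap at size $n^{2-\varepsilon}$ lies between $n^{\theta\varepsilon^3}$ and $O(n^\varepsilon)$.

**Remark 1.** For one fence, the conic big-M constraints and rectangular inequalities of Akhgar and Borrero (2024) have total size $O(n)$. Their conflict inequalities may be quadratic in number, but they do not escape Theorem 1. In our instance, nonparallel segments cross, and repeated segments can be identified by equations. All conflict inequalities then follow from $y\ge0$ and the $H$ valid inequalities $\sum_uy_{L(\rho,u)}\le1$. The gap therefore persists after adding them and any further $O(n^{2-\varepsilon})$ linear cuts derived from the geometry.

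### 5.2. Static coverage mode

Proposition 1(ii) rules out a growing gap for points. Exactness, however, is as expensive as it is for segments.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are $n$ points and a radius for which every coverage relaxation with gap one has size greater than $n^{2-\varepsilon}$.*

Consequently, the convex hull of the subsets of $n$ points that one disk can cover has worst-case extension complexity $n^{2-o(1)}$, for both linear and semidefinite formulations.

## 6. Lower bounds for several fences

With several fences, the network couples their positions. We build communities that receive no influence from the fences exactly when all $k$ of them have prescribed residues. Such a community must then be reached through a paid incentive.

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$, there is a segment-mode instance with $k$ equal fences, $n$ nodes and at most $2n$ arcs on which every incentive relaxation of size at most $n^{2k-\varepsilon}$ has gap at least $n^{\theta\varepsilon^3/k^8}$. In this instance, $\delta_v=1$ for all nodes and $d_{wv},g_{wv}\in\{0,1\}$ for all arcs.*

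On such sparse networks, Proposition 1(iii) gives gap two with size $O(n^{2k+2})$. Each additional fence therefore costs a factor $n^2$ in size, up to a bounded total discrepancy in the exponent.

## 7. Conclusions

We showed that the quadratic size of the intersection-point formulation is inherent in the worst case. For one fence and segment trajectories, any polynomial saving in size forces a polynomial gap on relaxations built from the geometry, even semidefinite ones. For points, such a saving rules out exactness. With $k$ fences, segment trajectories and variable incentive costs, the threshold exponent lies between $2k$ and $2k+2$ on sparse networks.

These results are asymptotic, and the instances are far larger than those solved in practice. They do not bound running time, and they do not restrict branching or cuts generated after the rates or costs are known. Two questions remain open. The first is whether $\varepsilon^3$ in Theorem 1 can be replaced by $\varepsilon$. The second is whether static coverage admits relaxations of near-linear size with gap arbitrarily close to one.

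## References

Akhgar, M. and Borrero, J.S. (2024) The influence coverage optimization problem. *IISE Transactions*, **56**(11), 1162–1175.

Alman, J. and Vassilevska Williams, V. (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Aronov, B. and Har-Peled, S. (2008) On approximating the depth and related problems. *SIAM Journal on Computing*, **38**(3), 899–921.

Balas, E. (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, **89**, 3–44.

Blanco, V. and Gázquez, R. (2020) Continuous maximal covering location problems with interconnected facilities. arXiv:2005.03274.

Borrero, J.S., Akhgar, M. and Krokhmal, P.A. (2021) A scalable Markov chain framework for influence maximization in arbitrary networks. *IEEE Transactions on Network Science and Engineering*, **8**(3), 2372–2387.

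Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2015) Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, **40**(3), 756–772.

Briët, J., Dadush, D. and Pokutta, S. (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, **153**, 179–199.

Church, R.L. (1984) The planar maximal covering location problem. *Journal of Regional Science*, **24**(2), 185–201.

Elekes, G. (2002) Sums versus products in number theory, algebra and Erdős geometry, in *Paul Erdős and His Mathematics II*, pp. 241–290.

Fischer, N. (2026) Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.

Gajentaan, A. and Overmars, M.H. (1995) On a class of $O(n^2)$ problems in computational geometry. *Computational Geometry*, **5**, 165–185.

Goldreich, O., Ron, D. and Sudan, M. (2000) Chinese remaindering with errors. *IEEE Transactions on Information Theory*, **46**(4), 1330–1338.

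Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, **38**(2), 248–264.

Grigoriev, D. (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, **259**, 613–622.

Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics*, **12**, 363–366.

Kothari, P.K. and Lin, A.D. (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kwan, M., Sauermann, L. and Zhao, Y. (2022) Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, **375**; arXiv:2006.08836.

Lee, J.R., Raghavendra, P. and Steurer, D. (2015) Lower bounds on the size of semidefinite programming relaxations, in *Proceedings of STOC*, pp. 567–576.

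Murray, A.T. and Tong, D. (2007) Coverage optimization in continuous space facility siting. *International Journal of Geographical Information Science*, **21**(7), 757–776.

Pelleriti, N. and Pokutta, S. (2026a) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pelleriti, N. and Pokutta, S. (2026b) A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.

Schoenebeck, G. (2008) Linear level Lasserre lower bounds for certain $k$-CSPs, in *Proceedings of FOCS*, pp. 593–602.

Tulsiani, M. (2009) CSP gaps and reductions in the Lasserre hierarchy, in *Proceedings of STOC*, pp. 303–312.

Yannakakis, M. (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**(3), 441–466.

## Appendix I. Notation

| Symbol | Meaning |
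|---|---|
| $T$, $G$ | number of variables; their alphabet, of size $T$ |
| $E$, $I_e$, $\beta_e$ | equations; variables and right-hand side of equation $e$ |
| $D$ | signed density from Lemma 1 |
| $X$, $H$, $\Omega$ | grid side; number of directions; grid placements |
| $\pi_i$, $p_i$, $t$ | label; its modulus; number of labels that determine a placement |
| $\rho_{ef}$, $P_e$ | direction and modulus used to test equation $e$ at fence $f$ |
| $h$, $z(x,h)$ | table; assignment induced by $x$ and $h$ |

For a vector $\omega$ with entries in $G$, we write $|\omega|$ for its number of nonzero entries and $\chi_\omega(z)=(-1)^{\sum_i\omega_i\cdot z_i}$. These characters form an orthonormal basis. The functions of degree at most $j$ are spanned by those with $|\omega|\le j$.

## Appendix II. Proofs

### Proof of Proposition 1

(i) The centers that cover a given node form a region bounded by at most four segments and circular arcs. The arrangement of $j$ such boundaries has $O(j^2)$ vertices, edges and faces, and coverage is constant on each. Thus $j$ nodes have $O(j^2)$ coverage vectors, whose convex hull is a projection of a simplex of that size.

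Split $N$ into $\Gamma$ nearly equal groups and take the product of their hulls. The size is $O(n^2/\Gamma)$, and each group contributes at most the optimum.

(ii) Tile the plane with half-open squares of side $q\sqrt2$. A fence meets at most nine squares, and any square can be covered by one fence. Introduce $s_C\ge0$ for each square $C$ that contains a node. Impose $\sum_Cs_C\le9$ and $0\le y_v\le s_C$ for $v\in C$. The resulting bound is at most nine times the weight of the heaviest square.

(iii) There are $O(n^{2k})$ placements $\alpha^j$ with distinct coverage. Add a root with an arc of capacity $\delta_vn_v(\alpha^j)$ to each node $v$, and give the other arcs the capacities $d_{wv}\eta_{wv}+g_{wv}$. By the max-flow min-cut theorem, $\lambda\le\lambda(\alpha^j,\eta)$ holds exactly when the root can send $\lambda$ units to each node separately. This is a linear system of size $O(n(n+m))$.

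Following Balas (1998), give each system its own variables $(\eta^j,\lambda^j)\ge0$ and multiply its constant terms by $\mu_j\ge0$. Require $\sum_j\mu_j=1$ and $(\eta,\lambda)=\sum_j(\eta^j,\lambda^j)$.

By (1), we have $\lambda(\alpha,\eta)\le b\,\lambda(\alpha,\eta/b)$ for $b\ge1$. Taking $b=1+c^\top\eta$ gives $\lambda(\alpha,\eta)\le(1+c^\top\eta)\lambda^*(c)$. Hence $\lambda^j\le(\mu_j+c^\top\eta^j)\lambda^*(c)$ when $\mu_j>0$. If $\mu_j=0$, the root arcs have no capacity and $\lambda^j=0$. Summing over $j$ gives $\lambda\le2\lambda^*(c)$ whenever $c^\top\eta\le1$. ∎

### Proof of Lemma 1

Choose the six-element sets $I_e$ and the values $\beta_e\in G$ independently and uniformly.

A fixed $z$ satisfies at least $2\kappa T$ equations with probability at most

$$\binom{T^2}{2\kappa T}T^{-2\kappa T}\le\Big(\frac{\mathrm e}{2\kappa}\Big)^{2\kappa T}\le T^{-2T}.$$

There are $T^T$ assignments. A variable occurs in $6T$ equations on average, and by the Chernoff bound in more than $12T$ with probability at most $\mathrm e^{-2T}$. So (a) holds with probability tending to one.

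We also need the following expansion property: among any $s\le4t$ equations, at least $s$ variables occur exactly once. If it fails, some $s$ equations involve at most $\lfloor3.5s\rfloor$ variables. This has probability at most

$$T^{2s}\,T^{3.5s}\,(3.5s/T)^{6s}=O(T^{-s/2}).$$

We may therefore fix a system that has both (a) and the expansion property.

For $\gamma\in G^E$, define $\partial\gamma\in G^T$ by $(\partial\gamma)_i=\sum_{e:\,i\in I_e}\gamma_e$. Expansion gives

$$|\partial\gamma|\ge|\gamma|\qquad\text{whenever }|\gamma|\le4t.\tag{4}$$

Call $\gamma$ *short* if $|\gamma|\le2t$. By (4), $\partial$ is injective on short vectors. Put

$$\phi_\gamma=(-1)^{\gamma\cdot\beta}\chi_{\partial\gamma},\qquad D=\sum_{\gamma\text{ short}}\phi_\gamma.$$

The summands are orthonormal, include $\phi_0=1$, and number at most $(1+T^3)^{2t}\le T^{7t}$. The indicator of equation $e$ is the average of the $T$ functions $\phi_\gamma$ with $\gamma$ supported on $\{e\}$. Its inner product with $D$ is therefore one. This proves (b).

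For (c), consider vectors $\omega\in G^T$ with $|\omega|<t$. Write $\omega\sim\omega'$ if $\omega+\omega'=\partial\gamma$ for a short $\gamma=\gamma(\omega,\omega')$.

If $\omega\sim\omega'\sim\omega''$, then $\gamma(\omega,\omega')+\gamma(\omega',\omega'')$ has at most $4t$ nonzero entries and is mapped to $\omega+\omega''$. By (4) it is short, so it equals $\gamma(\omega,\omega'')$. Thus $\sim$ is an equivalence relation.

Choose a representative $\omega_0$ in each class and set $s_\omega=(-1)^{\gamma(\omega,\omega_0)\cdot\beta}$. Then $\mathbb E[D\chi_\omega\chi_{\omega'}]$ equals $s_\omega s_{\omega'}$ within a class and zero across classes. For $p=\sum_\omega\hat p_\omega\chi_\omega$, we obtain

$$\mathbb E[Dp^2]=\sum_{\text{classes }C}\Big(\sum_{\omega\in C}s_\omega\hat p_\omega\Big)^2\ge0.\qquad∎$$

### Proof of Lemma 2

Choose all $\sigma_{if},\xi_{if}\in\mathbb Z_{p_i}$ independently and uniformly. The labels are linear, so it suffices to show that no nonzero integer vector $x\in(-X,X)^{2k}$ has $t$ zero labels.

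Suppose that $p_i$ does not divide all coordinates of $x$, and pick $f$ with $(a_f,b_f)\not\equiv(0,0)$ modulo $p_i$. Then $a_f+\xi_{if}b_f\equiv0$ has probability at most $1/p_i$. Otherwise, $\sigma_{if}$ makes $\pi_i(x)$ uniform. Hence $\Pr[\pi_i(x)=0]\le2/Q$, independently over such $i$.

Fix a set $I$ of $t$ indices and a subset $I'\subseteq I$. Consider the nonzero $x$ for which $I'$ is exactly the set of $i\in I$ such that $p_i$ divides all coordinates. Put $P=\prod_{i\in I'}p_i$. There are no such vectors if $P\ge X$, and otherwise there are at most

$$(3X/P)^{2k}\le(3X)^{2k}Q^{-|I'|}.$$

Each has all its labels in $I$ equal to zero with probability at most $(2/Q)^{t-|I'|}$. There are at most $(2T)^t$ pairs $(I,I')$, and $X^{2k}=Q^{t-1}$. The total failure probability is thus at most $3^{2k}(4T)^t/Q<1$. ∎

### Proof of Lemma 3

*Step 1: Rescaling.* This step plays the role of the rescaling of Briët *et al.* (2015), and uses the determinant argument of Kiefer and Wolfowitz (1960).

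For fixed $x$, the assignment $z(x,h)$ is uniform when $h$ is. In particular, $\sum_xU(x)\ne0$. We restrict all matrices to its range, which does not increase their order.

Let $U^\circ$ maximize the determinant over the convex hull of the $U(x)$. It is positive definite. The derivative of $\ln\det$ at $U^\circ$ in the direction $U(x)-U^\circ$ is nonpositive. Hence $\operatorname{tr}((U^\circ)^{-1}U(x))\le r$, and so $U(x)\preceq rU^\circ$.

Put $\Sigma=U^\circ+\mathbb E_xU(x)$. Replace $U(x)$ by $\Sigma^{-1/2}U(x)\Sigma^{-1/2}$ and $V(h)$ by $\Sigma^{1/2}V(h)\Sigma^{1/2}$. Now

$$U(x)\preceq rI,\qquad\mathbb E_xU(x)\preceq I,\qquad\operatorname{tr}V(h)\le2M.\tag{5}$$

The last bound holds because $\operatorname{tr}V(h)$ is a sum of two averages of values of $\psi$.

Define

$$\Lambda(h)=\mathbb E_x\big[D(z(x,h))\,U(x)\big],\qquad\nu(h)=\max\{0,-\lambda_{\min}(\Lambda(h))\}.$$

Then $\Lambda\preceq BI$. The entries of $\Lambda$ have degree at most $T$ in the independent table entries $h_i(j)$. Also $\mathbb E_h\operatorname{tr}(\Lambda V)=\mathbb E[D\psi]\le-1$, so (5) gives

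$$\mathbb E_h\nu\ge\frac1{2M}.\tag{6}$$

*Step 2: Low-degree tests.* Let $\Phi(h)=\sum_\omega\Phi_\omega\chi_\omega(h)$ be a matrix function of degree at most $\Delta$, and write $\|\Phi\|^2=\mathbb E_h\operatorname{tr}(\Phi^\top\Phi)$. We claim that

$$\mathbb E_h\operatorname{tr}(\Phi^\top\Lambda\Phi)\ge-\tau\|\Phi\|^2,\qquad\text{where }\tau=3B\sqrt{r\Delta^t/|\Omega|}.\tag{7}$$

A placement $x$ *reads* the $T$ table entries $h_i(\pi_i(x))$. Split $\Phi=\Phi'_x+\Phi''_x$, where $\Phi''_x$ collects the terms whose support contains at least $t$ entries read by $x$. The two parts are orthogonal for the seminorm

$$\|\Psi\|_x^2=\mathbb E_h\operatorname{tr}(\Psi^\top U(x)\Psi).$$

Fix $x$ and the entries that it does not read. Each entry of $U(x)^{1/2}\Phi'_x$ is then a function of $z(x,h)$ of degree less than $t$. By Lemma 1(c),

$$\mathbb E_h\big[D(z(x,h))\operatorname{tr}(\Phi_x'^\top U(x)\Phi'_x)\big]\ge0.$$

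Bounding the other three terms of the expansion by the Cauchy–Schwarz inequality gives

$$\mathbb E_h\big[D(z(x,h))\operatorname{tr}(\Phi^\top U(x)\Phi)\big]\ge-3B\,\|\Phi\|_x\|\Phi''_x\|_x.$$

By (5), $\mathbb E_x\|\Phi\|_x^2\le\|\Phi\|^2$. By Lemma 2, any $t$ table entries are read together by at most one placement. So each term of $\Phi$ belongs to $\Phi''_x$ for at most $\Delta^t$ placements, and (5) gives

$$\mathbb E_x\|\Phi''_x\|_x^2\le\frac{r\Delta^t}{|\Omega|}\|\Phi\|^2.$$

Averaging over $x$ and applying Cauchy–Schwarz once more proves (7).

*Step 3: Moments.* Put $Y=I-\Lambda/B\succeq0$ and $m_j=\mathbb E_h\operatorname{tr}Y^j$. These moments are positive by (6). Let $J=\lceil4BM\ln(r+1)\rceil$. The matrix $Y^J$ has degree at most $TJ=\Delta$, so (7) yields

$$m_{2J+1}\le(1+\tau/B)\,m_{2J}.$$

By Cauchy–Schwarz, the ratios $m_{j+1}/m_j$ are nondecreasing. As $m_0\le r$, it follows that $m_{2J+1}\le r(1+\tau/B)^{2J+1}$.

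For every $h$, we have $(1+\nu/B)^{2J+1}\le1+\operatorname{tr}Y^{2J+1}$. Jensen's inequality and (6) now give

$$1+\frac1{2BM}\le(r+1)^{1/(2J+1)}\Big(1+\frac\tau B\Big).$$

Take logarithms, using $3s/4\le\ln(1+s)$ for $0\le s\le1/2$ on the left. We get

$$\frac3{8BM}\le\frac1{8BM}+\frac\tau B.$$

Thus $\tau\ge1/(4M)$, which is the stated inequality. ∎

### Proof of Proposition 2

We first recall why a formulation of size $r_0$ gives a factorization of order $r_0+1$ (Gouveia *et al.*, 2013). Let $W$ be the range of a feasible matrix $\mathcal A$ of maximum rank. Averaging shows that every feasible matrix has its range in $W$. Add equations forcing $\mathcal A$ to vanish on $W^\perp$, and restrict $\mathcal A$ to $W$. The feasible set is unchanged, and the system is now strictly feasible.

By semidefinite duality, an affine function that is nonnegative on $K$ equals $\operatorname{tr}(\mathcal AV)+b$ on the solutions of the equations, for some $V\succeq0$ and $b\ge0$. Choose a feasible lift of each $w^x$, and place $b$ in an extra diagonal entry. This gives the factorization in Lemma 3 with $r=r_0+1$.

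We may assume that $r\le|\Omega|$, so $\ln(r+1)\le T$. With $B=T^{7t}$ and $M=T^2$, we have $\Delta\le5T^{7t+4}\le T^{9t}$, because $t\ge3$. Therefore

$$144B^2M^2\Delta^t\le T^{9t^2+14t+5}\le T^{15t^2}=Q.$$

Lemma 3 gives $r\ge|\Omega|/Q=Q^{2k\ell-1}$. ∎

### Proof of Theorem 1

Take $k=1$, drop the index $f$, and use the $Q^{\ell+14}$ segments of Section 4.2. Given a table $h$, *select* the line $L(\rho_e,u)$ if

$$\sum_{i\in I_e}h_i(\sigma_iu\bmod p_i)=\beta_e.$$

Let $\delta^h$ be one on the selected lines and zero on all other nodes, including the repeated ones. By (2),

$$(\delta^h)^\top y(x)=\operatorname{sat}(z(x,h))\qquad\text{for }x\in\Omega.\tag{8}$$

We claim that, for every point $\alpha$ of the plane,

$$\text{at most }(2\kappa+72)T\text{ selected lines are within distance }q\text{ of }\alpha.\tag{9}$$

These lines pass through a common point $(a,b)$, so their directions are distinct. Write them as $L(\rho_e,u_e)$ for $e\in E'$. We may assume that there are at least two. Then $b=b_1/b_2$ is rational, and its reduced denominator $b_2$ divides a nonzero difference of directions. Hence $b_2<Q^7$, and at most six of the primes $p_i$ divide $b_2$. Call their indices *exceptional*.

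For $e,e'\in E'$, we have

$$b_2(u_e-u_{e'})=b_1(\rho_e-\rho_{e'}).$$

If $i\in I_e\cap I_{e'}$ is not exceptional, then (2) gives $u_e\equiv u_{e'}\pmod{p_i}$. So we may consistently set $z_i=h_i(\sigma_iu_e\bmod p_i)$ for all nonexceptional indices that occur in $E'$, and choose the other $z_i$ arbitrarily.

This assignment satisfies every equation of $E'$ that has no exceptional index. By Lemma 1(a), there are at most $2\kappa T$ such equations, and at most $6\cdot12T$ others. This proves (9).

Now let $K$ be a coverage relaxation of size at most $n^{2-\varepsilon}$. Suppose that $(\delta^h)^\top y\le T^2-1$ on $K$ for every $h$. Put $\psi=T^2-1-\operatorname{sat}$. Then $|\psi|\le T^2$, and $\mathbb E[D\psi]=-1$ by Lemma 1(b). By (8), Proposition 2 applies with $w^x=y(x)$, and its conclusion contradicts (3).

Hence, for some $h$, the bound given by $K$ exceeds $T^2-1$. In particular, $\delta^h\ne0$ and the optimum is positive. By (9), the gap is at least

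$$\frac{T^2-1}{(2\kappa+72)T}\ge\sqrt T\ge n^{\theta\varepsilon^3}.\qquad∎$$

### Proof of Theorem 2

Keep the lines, the number $q$ and the selection rule of the preceding proof. We use fences of a large radius $q'$. For each line $L$, choose a point $o\in L$ and a unit normal $\mathbf n$, and create two nodes at $o\pm(q'-q)\mathbf n$.

Suppose that a center has normal coordinate $s$ and tangential coordinate $s'$ relative to $o$. Its squared distances to the two nodes are

$$(q'-q\mp s)^2+s'^2.$$

If it covers both nodes, then $|s|\le q$. At a grid point, either $s=0$ or $|s|>q$. There are finitely many grid points and lines. So for large $q'$, a grid point covers both nodes in the first case and exactly one in the second.

Let $\delta^h$ be one on both nodes of each selected line and zero elsewhere, and let $W_h$ be the number of selected lines. At $x\in\Omega$, the covered weight is $W_h+\operatorname{sat}(z(x,h))$. By (9), the covered weight at any center is at most

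$$W_h+(2\kappa+72)T\le W_h+T^2-1.$$

If $K$ has gap one, then $W_h+T^2-1-(\delta^h)^\top y$ is nonnegative on $K$. At $y(x)$ it equals $T^2-1-\operatorname{sat}(z(x,h))$. Proposition 2 and (3) complete the proof. ∎

### Proof of Theorem 3

*The instance.* Take $k$ translated copies of the segments of Section 4.2, at mutual distances greater than $2q$. Each copy has its own coordinates. The nodes are divided into disjoint communities, and different nodes may share a trajectory.

- For each copy $f$ and each $\rho\in\{0,1\}$, an *anchor* community has one node for every segment of direction $\rho$ in copy $f$.
- For each $e\in E$ and each $\mathbf u\in\mathbb Z_{P_e}^k$, a *test* community $C(e,\mathbf u)$ has one node for every $f$ and every segment $L(\rho_{ef},u)$ in copy $f$ with $u\not\equiv u_f\pmod{P_e}$.

The number of nodes is at most

$$\big(2k+kT^2(64Q^6)^k\big)HX\le Q^{\ell+7k+7}.$$

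The repeated trajectories needed to reach $n$ nodes are copies of an anchor node, placed in the same anchor.

Join each community into a directed cycle whose arcs have $g=1$ and $d=0$. From one fixed anchor node, add an *incentive arc* with $g=0$ and $d=1$ into each test community. Set $\delta_v=1$ for all $v$. There are at most $2n$ arcs.

For $x\in\mathbb Z^{2k}$, let

$$\mathbf u^e(x)=(a_f+\rho_{ef}b_f\bmod P_e)_{f\le k}.$$

*Feasible points.* For $x\in\Omega$, place fence $f$ at $(a_f,b_f)$ in copy $f$. Every community then contains a covered node, except for the communities $C(e,\mathbf u^e(x))$ with $e\in E$. Let $\eta^x$ be one on their incentive arcs and zero elsewhere.

Every node is now reachable from a covered node along arcs of rate one. So every nonempty $S$ contains a covered node or is entered by such an arc, and (1) is at least one. Thus every incentive relaxation contains $(\eta^x,1)$.

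*Costs.* Given a table $h$, call $C(e,\mathbf u)$ *violated* if

$$\sum_{i\in I_e}h_i\Big(\sum_f\sigma_{if}u_f\bmod p_i\Big)\ne\beta_e.$$

By (2), $C(e,\mathbf u^e(x))$ is violated exactly when $z(x,h)$ violates equation $e$. Let $c^h$ be one on the cycle arcs. On an incentive arc, let it be $2/T+1/(2T^2)$ if the community is violated and $1/(2T^2)$ otherwise. Then

$$2\big((c^h)^\top\eta^x-1\big)=\psi(z(x,h)),\qquad\text{where }\psi=\frac4T(T^2-\operatorname{sat})-1.\tag{10}$$

We have $|\psi|\le T^2$, and $\mathbb E[D\psi]=-1$ by Lemma 1(b).

*The optimum.* Scaling $\eta^x$ to meet the budget shows that $\lambda^*(c^h)>0$. We claim that $\lambda^*(c^h)\le1/T$.

Let $\lambda=\lambda(\alpha,\eta)>0$ with $(c^h)^\top\eta\le1$. No arc enters an anchor, so (1) forces each anchor to contain a covered node. A fence meets at most one copy, and there are $k$ fences. Hence each copy is met by exactly one fence, and this fence covers segments of both directions $0$ and $1$.

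The lines of these two segments cross at an integer point $(a_f,b_f)$. By the choice of $q$, every line covered by this fence passes through that point. Let $x\in\mathbb Z^{2k}$ collect the $k$ crossing points.

For each $e$, the community $C(e,\mathbf u^e(x))$ then has no covered node. Taking it as $S$ in (1) shows that the incentive on its arc is at least $\lambda$. By Lemma 1(a), at least $T^2/2$ of these communities are violated. Therefore

$$1\ge(c^h)^\top\eta\ge\lambda\cdot\frac2T\cdot\frac{T^2}2=\lambda T,$$

which proves the claim.

*The gap.* Let $K$ be an incentive relaxation of size at most $n^{2k-\varepsilon}$. The slice $K_1=\{\eta:(\eta,1)\in K\}$ has size no greater than that of $K$, and it contains every $\eta^x$.

Suppose that $\lambda_K(c^h)<1$ for all $h$. Then $(c^h)^\top\eta>1$ on $K_1$ for all $h$. By (10), Proposition 2 applies to $K_1$, and its conclusion contradicts (3).

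Hence some table $h$ satisfies $\lambda_K(c^h)\ge1\ge T\lambda^*(c^h)$. The gap is at least $T\ge n^{\theta\varepsilon^3/k^8}$. ∎
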